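\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{A Normal Form and a Sharp Order Barrier for Symplectic\\
Mono-Implicit Integrators with Derivative Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far derivatives of the vector field can lift the order-two barrier for symplectic mono-implicit Runge--Kutta (MIRK) methods. We consider schemes with scalar coefficients whose stages are values, derivatives or integrals of the vector field, computed explicitly from the two endpoints of a step. If such a scheme is symplectic for all Hamiltonians in all dimensions, we prove that it is the implicit midpoint rule applied to an explicitly computable modified Hamiltonian. If at most $r$ derivative stages are nested, its order is at most $2r+2$, regardless of the number of stages and of how high the derivatives are. This bound is attained for every $r$ by a symmetric scheme that uses only the vector field and Jacobian--vector products. If the scheme is also A-stable, the barrier remains two for every $r$. Finally, when symplecticity is required only for polynomial Hamiltonians of degree at most $m\ge3$, the least number of stages with which an ordinary MIRK method can exceed order two is exactly $m+1$.
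\end{abstract}

\section{Introduction}

A Hamiltonian neural network \cite{greydanus} is a model of the form
\begin{equation}\label{eq:ham}
\dot y=f(y)=J\nabla H(y),\qquad
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}\in\R^{2d\times2d},
\end{equation}
in which $H$ is fitted to observations. When only states along trajectories are observed, the loss measures how well consecutive states $y_0,y_1$ satisfy the equations of a numerical integrator. Since both endpoints are data, some implicit integrators can be evaluated without solving any equation. Noren, Eidnes and Celledoni \cite{nec} call these integrators \emph{inverse explicit} and build their mean inverse integrator on them. Their main examples are the mono-implicit Runge--Kutta (MIRK) methods.

One would like the integrator to be symplectic as well, so that the target of the learning problem is itself Hamiltonian \cite{zhu,david,offen}. It is proved in \cite[Theorem 4.4]{nec} that a symplectic MIRK method has order at most two. As a way around this barrier, \cite[Appendix H]{nec} points to the modified midpoint rules of \cite{chv}, which use derivatives of $f$, and notes that order six already calls for fourth derivatives. This leaves open whether there are symplectic inverse-explicit schemes of another kind, and how much differentiation a given order requires.

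We answer both questions for \emph{mono-implicit schemes} (Definition \ref{def:scheme}). These have scalar coefficients, like MIRK methods, but their stages may contain derivatives of any order and integrals of $f$. Unless a degree is specified, symplectic means symplectic for all Hamiltonians in all dimensions. The results are the following.
\begin{itemize}
\item We prove a \textbf{normal form}: every symplectic mono-implicit scheme is the midpoint rule for a modified Hamiltonian that is computed explicitly from $(y_0+y_1)/2$ alone (Theorem \ref{thm:normal}).
\item We prove the \textbf{order barrier} $p\le2r+2$ for symplectic mono-implicit schemes with at most $r$ nested derivative stages (Theorem \ref{thm:barrier}). The case $r=0$ contains the barrier of \cite{nec}. If such a scheme is A-stable, then $p\le2$ whatever $r$ is (Corollary \ref{cor:stab}).
\item We construct \textbf{schemes of optimal order} $2r+2$ for every $r$, using no derivative of $f$ beyond the first (Theorem \ref{thm:sharp}).
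\item For \textbf{polynomial Hamiltonians} of degree at most $m\ge3$, we show that the barrier of \cite{nec} holds for MIRK methods with up to $m$ stages and fails with $m+1$ stages (Theorem \ref{thm:poly}).
\end{itemize}

\section{Related work}

The order theory of MIRK methods is developed in \cite{burrage}, and they are used for learning Hamiltonians in \cite{noren,nec}. The barrier of \cite{nec} is the result closest to ours. Its proof inserts the MIRK tableau into the symplecticity condition for Runge--Kutta coefficients, and so does not apply to other kinds of stages. McLachlan \cite{mclachlan} obtains symplectic Runge--Kutta methods of all orders that are mono-implicit in a wider sense: there is one implicit vector, but it is not $y_1-y_0$, so the data do not supply it. One can also train with a low-order symplectic method and correct the result afterwards, by backward error analysis \cite{david,offen} or by extrapolation \cite{hu}. Our subject is the order of the integrator itself.

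Hairer, Murua and Sanz-Serna \cite{hms} showed that multi-derivative Runge--Kutta methods give no symplectic methods beyond the ordinary ones. Their stages contain total time derivatives of the solution. With more general elementary differentials, new symplectic methods do exist \cite{murua}. The generating function methods of \cite{feng} and the modified midpoint rules of \cite{chv} reach every order. Miesbach and Pesch \cite{mp} avoid high derivatives through a Runge--Kutta ansatz for the generating function and give a method of order four. Our construction in Section \ref{sec:optimal} follows their idea. It also uses Lasagni's generating function of a symplectic Runge--Kutta method (see \cite[Ch.~VI.5]{hlw}), and the familiar fact that a stationary value is approximated twice as accurately as the stationary point. We know of no earlier converse to these constructions, and of no earlier lower bound on the derivatives that they need.

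The tree condition in Lemma \ref{lem:tree} is classical \cite{calvo,hairer94}, and identifying stages with their B-series coefficients goes back to Butcher \cite{butcher}. The new step is to compare the symplectic form that this condition induces on a space of stages with the order in which the stages are computed.

\section{Background on numerical integration}

\textbf{Midpoint variables:} Vector fields are smooth, and statements about one-step maps are local and for sufficiently small step size $h$. We write
\[
z=\tfrac12(y_0+y_1),\qquad \Delta=y_1-y_0 .
\]
By the implicit function theorem, each method below can be written as $\Delta=G(z)$, where $G=\Oh(h)$ is smooth in $(z,h)$. In general $G$ is only defined implicitly. The map $y_0\mapsto y_1$ has the Jacobian $(I+\frac12G')(I-\frac12G')^{-1}$, so it is symplectic if and only if
\begin{equation}\label{eq:sympl}
G'^{\,T}J+JG'=0,
\end{equation}
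that is, if locally $G=J\nabla S$. The method is symmetric if $G$ is odd in $h$, and it has order $p$ if its local error is $\Oh(h^{p+1})$.

\medskip\noindent
\textbf{MIRK methods:} In these variables an $s$-stage MIRK method reads
\begin{equation}\label{eq:mirk}
K_i=hf\Big(z+v_i\Delta+\sum_{j<i}d_{ij}K_j\Big),\qquad \Delta=\sum_{i=1}^sb_iK_i,
\end{equation}
with $\sum_ib_i=1$. Our $v_i$ is that of \cite{nec} minus $\frac12$. Given $y_0$ and $y_1$, the stages are computed one after another, and the defect in the last equation enters the loss.

\medskip\noindent
\textbf{B-series:} We use the notation of \cite[Ch.~III.1]{hlw}. Let $\T$ be the set of rooted trees, $\bullet$ the tree with one vertex, and $[\tau_1,\dots,\tau_k]$ the tree whose root carries the subtrees $\tau_1,\dots,\tau_k$. The tree $u\circ v$ is obtained by attaching $v$ to the root of $u$ as one more subtree. A coefficient map $a:\T\to\R$ defines the formal series
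\[
B(a)=\sum_{\tau\in\T}\frac{h^{|\tau|}}{\sigma(\tau)}\,a(\tau)F(\tau)(z),
\]
where $|\tau|$ is the number of vertices, $\sigma(\tau)$ the symmetry coefficient and $F(\tau)$ the elementary differential. The basic substitution rule is
\begin{equation}\label{eq:rule}
hf\big(z+B(a)\big)=B(a'),\qquad a'(\bullet)=1,\quad a'([\tau_1,\dots,\tau_k])=a(\tau_1)\cdots a(\tau_k).
\end{equation}
Throughout, $\delta$ denotes the coefficient map of the Taylor expansion of $G$ in $h$.

Let $t_1=\bullet$ and $t_{n+1}=[t_n]$. For a linear field $f(y)=Ay$ we have
\begin{equation}\label{eq:P}
G(z)=P(hA)z,\qquad P(x)=\sum_{n\ge1}\delta(t_n)x^n,
\end{equation}
while the exact flow corresponds to $2\tanh(x/2)$. Order $p$ on the harmonic oscillator, $A=J$, therefore requires
\begin{equation}\label{eq:tanh}
P(x)=2\tanh(x/2)+\Oh(x^{p+1}).
\end{equation}
Every odd Taylor coefficient of $\tanh$ is nonzero.

Let $\T_m$ be the set of trees in which each vertex has at most $m-1$ children. We need the classical necessary condition for symplecticity in a form that keeps track of the degree of $H$. A proof is included in Appendix \ref{app:tree}.

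\begin{lemma}\label{lem:tree}
If a method with $G=B(\delta)$ is symplectic for all polynomial Hamiltonians of degree at most $m$ in all dimensions, then
\begin{equation}\label{eq:tree}
\delta(u\circ v)+\delta(v\circ u)=0
\end{equation}
whenever $u\circ v$ and $v\circ u$ belong to $\T_m$. In particular, a symplectic method satisfies \eqref{eq:tree} for all $u,v\in\T$.
\end{lemma}

\section{Mono-implicit schemes with derivative stages}

\textbf{The class of schemes:} A MIRK stage evaluates $f$ at one point of the affine space through $z$ that is spanned by the vectors known so far. We allow any continuous linear functional of the restriction of $f$ to this space. Such a functional is a compactly supported distribution $T$, which one may think of as a finite sum
\[
\langle T,\phi\rangle=\sum_\beta\int\partial^\beta\phi(\xi)\,d\omega_\beta(\xi)
\]
with compactly supported signed measures $\omega_\beta$. It acts on vector-valued functions componentwise.

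\begin{definition}[Mono-implicit scheme]\label{def:scheme}
A \emph{mono-implicit scheme} with $s$ stages is given by
\begin{equation}\label{eq:scheme}
K_i=h\Big\langle T_i,\ f\Big(z+\xi_0\Delta+\sum_{j\in D_i}\xi_jK_j\Big)\Big\rangle,\qquad
\Delta=\sum_{i=1}^sb_iK_i .
\end{equation}
Here $b_i\in\R$, $D_i\subset\{1,\dots,i-1\}$, and $T_i$ is a real compactly supported distribution in the scalar variables $\xi_0$ and $\xi_j$, $j\in D_i$. These data do not depend on $f$, $h$ or the dimension, and they satisfy the consistency condition $\sum_ib_i\langle T_i,1\rangle=1$.
\end{definition}

All these schemes are inverse explicit. Dirac measures give the MIRK methods. Derivatives of Dirac measures give stages $hf^{(k)}(Y)(u_1,\dots,u_k)$, where $Y-z$ and the $u_l$ are linear combinations of $\Delta$ and earlier stages. The class thus contains the Taylor and Hermite--Obreshkov methods and the modified midpoint rules of \cite{chv}. Lebesgue measure on $|\xi_0|\le\frac12$ gives the average vector field method \cite{quispel}.

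\begin{definition}[Derivative depth]
Stage $i$ is a \emph{derivative stage} if $T_i$ is not a measure. With the maximum over the empty set equal to zero, let
\[
\rho_i=\max_{j\in D_i}\rho_j+\begin{cases}1&\text{if $i$ is a derivative stage,}\\0&\text{otherwise.}\end{cases}
\]
The \emph{derivative depth} of the scheme is $r=\max_i\rho_i$.
\end{definition}

The depth counts the successive rounds of differentiation needed to evaluate the loss. One round may contain any number of derivatives of any order, and values and integrals of $f$ are not counted at all. In particular, $r$ is at most the number of derivative stages.

\medskip\noindent
\textbf{A normal form:} For most mono-implicit schemes the function $G$ cannot be computed explicitly from $z$. For example, the method MIRK4 of \cite{nec} has $P(x)=x/(1+x^2/12)$, which is not a polynomial. Such methods make essential use of the observed difference $\Delta$ inside their stages. Our first result says that symplectic schemes never do.

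\begin{theorem}\label{thm:normal}
Let an $s$-stage mono-implicit scheme be symplectic. Then there are an even number $n\le s-1$ and compactly supported distributions $T'_k$ on $\R^{k-1}$, $1\le k\le n+1$, such that for every smooth $f$ and small $h$ the scheme has the same one-step map as
\begin{equation}\label{eq:normal}
E_k=h\Big\langle T_k',\ f\Big(z+\sum_{j<k}\xi_jE_j\Big)\Big\rangle,\qquad \Delta=E_{n+1}.
\end{equation}
If all $T_i$ have finite support, so do all $T_k'$. Moreover, there is a constant skew-symmetric matrix $C\in\R^{n\times n}$ such that, for $f=J\nabla H$, we have $E_{n+1}=J\nabla S(z)$ with
\begin{equation}\label{eq:S}
S(z)=h\Big\langle T'_{n+1},\ H\Big(z+\sum_{j\le n}\xi_jE_j\Big)\Big\rangle+\frac12\sum_{k,l=1}^nC_{kl}E_k^TJE_l .
\end{equation}
Thus the scheme is the implicit midpoint rule applied to the explicit Hamiltonian $S/h$.
\end{theorem}

The proof is in Appendix \ref{app:normal}, and the idea is as follows. The linear combinations of stages on which the increment really depends form a vector space $W$, and \eqref{eq:tree} makes $W$ a symplectic space. The order of computation defines a flag in $W$, and the symplectic form matches the steps of this flag in pairs $w,x$. If $w$ and $x$ contain $\Delta$ with coefficients $c$ and $c'$, a symmetry argument gives $cx=c'w$. Since $w$ and $x$ are linearly independent, both coefficients vanish.

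\medskip\noindent
\textbf{Maximal order:} The same structure limits the accuracy that can be gained from each round of differentiation.

\begin{theorem}\label{thm:barrier}
For a symplectic mono-implicit scheme of derivative depth $r$, the function $P$ in \eqref{eq:P} is an odd polynomial of degree at most $2r+1$. Hence the order satisfies
\[
p\le2r+2,
\]
already on the harmonic oscillator. If $r=0$, the scheme has the same one-step map as the implicit midpoint rule.
\end{theorem}

The proof is in Appendix \ref{app:barrier}. It shows that the points at which the increment samples $f$ all lie in an isotropic subspace of $W$, and that only derivative stages can reach directions outside this subspace. No such restriction holds without symplecticity, since MIRK methods have depth zero and exist in every order.

\begin{corollary}\label{cor:stab}
An A-stable symplectic mono-implicit scheme has order at most two. If a symplectic mono-implicit scheme of order $p\ge3$ is $A(\vartheta)$-stable, then $\vartheta\le\pi/(2\max\{3,p-1\})$.
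\end{corollary}

\begin{proof}
The stability function is $R=(2+P)/(2-P)$, so $|R(x)|\le1$ if and only if $\operatorname{Re}P(x)\le0$. By Theorem \ref{thm:barrier}, $P$ is a polynomial, and for $p\ge3$ its degree $k$ is at least $\max\{3,p-1\}$ by \eqref{eq:tanh}. On the sector $|\arg(-x)|<\vartheta$ the argument of the leading term of $P$ covers an interval of length $2k\vartheta$. If this exceeds $\pi$, then $\operatorname{Re}P>0$ far out on some ray in the sector. Hence $\vartheta\le\pi/(2k)<\pi/2$.
\end{proof}

\section{Symplectic schemes of optimal order}\label{sec:optimal}

\textbf{Construction:} Fix $r\ge0$. Let $a_{ij},b_i$ be the coefficients of the Gauss method with $r+1$ stages, and put $\alpha_{ij}=a_{ij}-\frac12b_j$. Starting from $K_i^0=0$, make a forward sweep
\begin{equation}\label{eq:fwd}
Y_i^k=z+\sum_j\alpha_{ij}K_j^k,\qquad K_i^{k+1}=hf(Y_i^k),\qquad k=0,\dots,r .
\end{equation}
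Then set $Q_i^r=K_i^{r+1}-K_i^r$ and return through the same points,
\begin{equation}\label{eq:bwd}
Q_i^{k-1}=hf'(Y_i^{k-1})\sum_j\alpha_{ij}Q_j^k,\qquad k=r,\dots,1 .
\end{equation}
The scheme is
\begin{equation}\label{eq:opt}
y_1-y_0=\sum_ib_i\Big(K_i^{r+1}+\sum_{k=0}^{r-1}Q_i^k\Big).
\end{equation}

\begin{theorem}\label{thm:sharp}
The mono-implicit scheme \eqref{eq:fwd}--\eqref{eq:opt} is symmetric and symplectic, and it has derivative depth $r$ and order $2r+2$. It can be evaluated with $r^2+r+1$ values of $f$ and $r^2$ Jacobian--vector products.
\end{theorem}

The proof is in Appendix \ref{app:sharp}. Order six thus takes seven values of $f$ and four Jacobian--vector products, which for \eqref{eq:ham} are Hessian--vector products of $H$. For $r=0$ we get the midpoint rule. For $r=1$ we get a fourth-order method of the Miesbach--Pesch type \cite{mp},
\begin{equation}\label{eq:four}
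K_\pm=hf\big(z\pm c\,hf(z)\big),\qquad
\Delta=\frac{K_++K_-}{2}-\frac{c}{2}\,hf'(z)(K_+-K_-),\qquad c=\frac1{\sqrt{12}} .
\end{equation}

\medskip\noindent
\textbf{Polynomial Hamiltonians:} Call a method \emph{$m$-symplectic} if it is symplectic for all polynomial Hamiltonians of degree at most $m$ in all dimensions. This is the relevant property when the learned Hamiltonian is a polynomial. Derivatives of polynomials are given exactly by difference formulas, so an ordinary MIRK method can imitate a derivative stage. The next result gives the exact number of stages at which the barrier of \cite{nec} gives way.

\begin{theorem}\label{thm:poly}
Let $m\ge3$.
\begin{enumerate}
\item[(i)] An $m$-symplectic MIRK method with at most $m$ stages has order at most two, already on the harmonic oscillator.
\item[(ii)] There is an $m$-symplectic MIRK method of order three with $m+1$ stages. For each $r\ge1$ there is one of order $2r+2$ with $mr^2+r+1$ stages. These orders hold for all smooth vector fields.
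\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:poly}. As an example, with $K_\pm$ and $c$ as in \eqref{eq:four},
\[
u=\frac c2(K_+-K_-),\qquad
\Delta=\frac{K_++K_-}2-\frac h2\big(f(z+u)-f(z-u)\big)
\]
is a five-stage MIRK method of order four. It is symplectic for every cubic Hamiltonian, separable or not, including the H\'enon--Heiles problem used in \cite{nec}.

\section{Conclusion}

For symplectic mono-implicit schemes, each round of differentiation raises the maximal order by exactly two, and first derivatives of $f$ suffice to reach it. All such schemes are modified midpoint rules, so the route suggested in \cite[Appendix H]{nec} is the only one within this class. Beyond order two, it costs A-stability. Any two of the three properties mono-implicit, symplectic and A-stable are compatible with arbitrarily high order, as the Hermite--Obreshkov methods, the Gauss methods and Theorem \ref{thm:sharp} show, but the three together are not.

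\medskip\noindent
\textbf{Limitations:} The barriers concern the schemes of Definition \ref{def:scheme}. They do not cover partitioned methods, methods that solve linear systems or evaluate matrix functions, or methods that are only conjugate to symplectic ones. The bound $2r+2$ is sharp for the derivative depth, but we do not claim that the numbers of evaluations in Theorem \ref{thm:sharp} are minimal. We have not tested how the schemes perform in training on noisy data.

\appendix

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}

\begin{proof}
Let $\theta$ be the unrooted tree underlying both $u\circ v$ and $v\circ u$. Number its vertices $1,\dots,n$ so that $1$ is the root of $u$ and $2$ is the root of $v$. For each edge $e$ take a canonical pair $(q_e,p_e)$, and assign $q_e$ to one end of $e$ and $p_e$ to the other. Take two more pairs $(q_1,p_1)$ and $(q_2,p_2)$, and assign $q_1$ to vertex $1$ and $q_2$ to vertex $2$. Let $H_k$ be the product of the variables assigned to vertex $k$, and put
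\[
H=\sum_{k=1}^n\varepsilon_kH_k,\qquad f_k=J\nabla H_k,
\]
with real parameters $\varepsilon_k$. Since $u\circ v,\,v\circ u\in\T_m$, the degree of $H$ is at most $m$.

Let $\Gamma$ be the coefficient of $h^n\varepsilon_1\cdots\varepsilon_n$ in $B(\delta)$. It is a sum over all rooted trees on the vertex set $\{1,\dots,n\}$. Each contributes the value of $\delta$ on its shape, times the elementary differential with $f_k$ placed at vertex $k$. The field $f_k$ depends only on the variables assigned to $k$, and it has nonzero components only in their conjugates. So a tree contributes only if all its edges are edges of $\theta$, which means that it is $\theta$ with some choice of root.

Only $f_1$ has a $p_1$-component, so the $p_1$-component of $\Gamma$ comes from the root $1$, with shape $u\circ v$. In this term every assigned variable except $q_2$ is differentiated away. Hence $\Gamma^{p_1}=\eta\,\delta(u\circ v)\,q_2$ with $\eta=\pm1$. The sign $\eta$ has a factor $-1$ from the root and a factor $-1$ from each edge $e$ for which $q_e$ is assigned to the child. Moving the root to $2$ reverses exactly one edge, so $\Gamma^{p_2}=-\eta\,\delta(v\circ u)\,q_1$. By \eqref{eq:sympl}, $\partial\Gamma^{p_1}/\partial q_2=\partial\Gamma^{p_2}/\partial q_1$, which is \eqref{eq:tree}.
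\end{proof}

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

\textbf{Stages as distributions:} All distributions below are compactly supported. Solve \eqref{eq:scheme} for fixed $z$. By \eqref{eq:rule} and induction on the power of $h$, the Taylor expansions of $K_i$ and $\Delta$ are B-series. Their coefficient maps $\kappa_i$ and $\delta=\sum_ib_i\kappa_i$ satisfy
\begin{equation}\label{eq:kappa}
\kappa_i([\tau_1,\dots,\tau_k])=\big\langle T_i,\ a_i^\xi(\tau_1)\cdots a_i^\xi(\tau_k)\big\rangle,\qquad
a_i^\xi=\xi_0\delta+\sum_{j\in D_i}\xi_j\kappa_j,
\end{equation}
where $k=0$ stands for the tree $\bullet$. Consistency means that $\delta(\bullet)=1$.

Let $V=\spn\{\kappa_1,\dots,\kappa_s\}\subset\R^\T$. For a distribution $\nu$ on the finite-dimensional space $V$, with variable $a$, define $\widehat\nu\in\R^\T$ by
\[
\widehat\nu([\tau_1,\dots,\tau_k])=\langle\nu,\ a(\tau_1)\cdots a(\tau_k)\rangle .
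\]
The functions $a\mapsto a(\tau)$ separate the points of $V$, so they span the dual space $V^*$. Thus $\widehat\nu$ determines all moments of $\nu$. A compactly supported distribution has an entire Fourier transform and is therefore determined by its moments. So $\nu\mapsto\widehat\nu$ is injective.

Let $\nu_i$ be the push-forward of $T_i$ under the linear map $\xi\mapsto a_i^\xi$. Then \eqref{eq:kappa} says that $\kappa_i=\widehat{\nu_i}$. Hence each $w\in V$ equals $\widehat{\nu_w}$ for a unique distribution $\nu_w$ on $V$, which depends linearly on $w$. We write $\mu=\nu_\delta$.

We say that $\nu$ \emph{lives on} a subspace $U\subset V$ if $\ell\nu=0$ for every $\ell\in V^*$ that vanishes on $U$. This property is preserved by sums and by multiplication with smooth functions. We use three further facts.
\begin{enumerate}
\item[(a)] If $\nu$ lives on $U$ and on $U'$, it lives on $U\cap U'$. Indeed, the annihilator of $U\cap U'$ is the sum of the two annihilators.
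\item[(b)] A distribution lives on $U$ if and only if it is the push-forward of a distribution on $U$. This holds because a smooth function vanishing on $U$ has the form $\sum_k\ell_k\phi_k$, with $\phi_k$ smooth and $\ell_k\in V^*$ vanishing on $U$. In particular, its support and its first moment $\langle\nu,a\rangle$ lie in $U$.
\item[(c)] A \emph{measure} with support in $U$ lives on $U$.
\end{enumerate}
Let $Z=\{\ell\in V^*:\ell\mu=0\}$, and let $W\subset V$ be the common kernel of $Z$. Then $W$ is the smallest subspace on which $\mu$ lives.

\begin{lemma}\label{lem:omega}
There is a nondegenerate skew-symmetric bilinear form $\Omega$ on $W$, and for each $w\in W$ there is an $\ell_w\in V^*$, such that
\[
\ell_w|_W=\Omega(w,\cdot)\qquad\text{and}\qquad\nu_w=\ell_w\mu .
\]
In particular, $\nu_w$ lives on $W$ for all $w\in W$.
\end{lemma}

\begin{proof}
Define $M:V^*\to\R^\T$ by $M\ell=\widehat{\ell\mu}$. Its kernel is $Z$. For a tree $u$ let $\lambda_u\in V^*$ be given by $\lambda_u(a)=a(u)$. If $u=[u_1,\dots,u_k]$, then
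\[
\delta(u\circ v)=\langle\mu,\ a(u_1)\cdots a(u_k)\,a(v)\rangle=(M\lambda_v)(u).
\]
Lemma \ref{lem:tree} therefore gives
\begin{equation}\label{eq:skew}
(M\lambda_v)(u)=-(M\lambda_u)(v).
\end{equation}
We extend this by linearity to finite linear combinations $u,v$ of trees. Then $\lambda_v$ runs through all of $V^*$.

If such a combination $u$ annihilates $W$, then $\lambda_u\in Z$, and \eqref{eq:skew} shows that $u$ annihilates $M\ell$ for every $\ell\in V^*$. Evaluations at trees span the dual of the finite-dimensional space $W+\R M\ell$, so it follows that $M\ell\in W$. Since $\dim V^*/Z=\dim W$, the map $M$ is onto $W$.

For $w\in W$ choose $\ell_w$ with $M\ell_w=w$, which means $\nu_w=\ell_w\mu$. It is unique modulo $Z$, so $\Omega(w,x)=\ell_w(x)$ is a well-defined bilinear form on $W$. Equation \eqref{eq:skew} reads $\ell(M\ell')=-\ell'(M\ell)$, so $\Omega$ is skew-symmetric. If $\Omega(w,\cdot)=0$, then $\ell_w\in Z$ and $w=0$.
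\end{proof}

\noindent
\textbf{The order of computation:} For $0\le i\le s$ put
\[
X_i=\spn\{\kappa_1,\dots,\kappa_i\},\qquad V_i=\R\delta+X_i,\qquad W_i=W\cap V_i,
\]
and let $V_{-1}=W_{-1}=0$. Then $W_s=W$ and $\dim W_i/W_{i-1}\le1$. By \eqref{eq:kappa}, $\nu_w$ lives on $V_{i-1}$ for every $w\in X_i$. We write $U^\perp$ for the $\Omega$-orthogonal complement of a subspace $U$ in $W$. The next lemma is the main step.

\begin{lemma}\label{lem:key}
For $0\le i\le s$ we have $W_i\subset X_i$. Consequently, $\nu_w$ lives on $W_{i-1}$ for every $w\in W_i$.
\end{lemma}

\begin{proof}
By induction on $i$ it suffices, whenever $W_i\ne W_{i-1}$, to find one $w\in W_i\setminus W_{i-1}$ that belongs to $X_i$.

Since $W_{i-1}^\perp\not\subset W_i^\perp$, there is a smallest $j\ge0$ for which $W_j\cap W_{i-1}^\perp\not\subset W_i^\perp$. Choose
\[
x\in W_j\cap W_{i-1}^\perp,\qquad x\notin W_i^\perp .
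\]
By minimality, $W_{j-1}\cap W_{i-1}^\perp\subset W_i^\perp$. Taking complements gives $W_i\subset W_{j-1}^\perp+W_{i-1}$, so we can choose
\[
w\in W_i\cap W_{j-1}^\perp,\qquad w\notin W_{i-1}.
\]
As $W_i=W_{i-1}+\R w$, we have $\Omega(x,w)\ne0$. Because $\Omega$ is skew-symmetric, $x$ and $w$ are linearly independent.

Write $w=c\delta+w'$ and $x=c'\delta+x'$ with $w'\in X_i$ and $x'\in X_j$. The distribution $\nu_{w'}=(\ell_w-c)\mu$ lives on $V_{i-1}$ and on $W$, hence on $W_{i-1}$. Since $\ell_x$ vanishes on $W_{i-1}$, we get $\ell_x(\ell_w-c)\mu=0$. The same argument applies with $(w,i)$ and $(x,j)$ exchanged. Thus
\[
c\,\nu_x=\ell_x\ell_w\mu=c'\nu_w .
\]
It follows that $cx=c'w$, and so $c=0$ and $w\in X_i$. The second claim follows from the first and (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Let $n=\dim W$, which is even by Lemma \ref{lem:omega}. We have $\delta\notin W$. Otherwise $\delta\in W_i\setminus W_{i-1}$ for some $i$, and by Lemma \ref{lem:key} the distribution $\mu=\nu_\delta$ would live on the proper subspace $W_{i-1}$ of $W$. Hence $n\le\dim V-1\le s-1$.

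Choose a basis $e_1,\dots,e_n$ of $W$ adapted to the flag $(W_i)$, with coordinates $\xi_1,\dots,\xi_n$, and put $e_{n+1}=\delta$. For each $k\le n+1$ the distribution $\nu_{e_k}$ lives on $\spn\{e_1,\dots,e_{k-1}\}$. By (b) it is the push-forward of a distribution $T_k'$ in $\xi_1,\dots,\xi_{k-1}$. Since $\nu_{e_k}$ is a linear combination of the $\nu_i$, its support is finite if all $T_i$ have finite support.

Now fix $f$ and $z$. For small $h$, the implicit function theorem gives a linear map $\Theta=\Oh(h)$ from $V$ to phase space such that
\[
\Theta w=h\langle\nu_w,\ f(z+\Theta a)\rangle
\]
for all $w$ in a basis of $V$, and then by linearity for all $w\in V$. Taking $w=\kappa_i$ shows that $K_i=\Theta\kappa_i$ and $\Delta=\Theta\delta$ solve \eqref{eq:scheme}. By local uniqueness, $G(z)=\Theta\delta$. Taking $w=e_k$ shows that $E_k=\Theta e_k$ satisfies the recursion \eqref{eq:normal}. Hence $G(z)=E_{n+1}$.

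Finally, extend the coordinates $\xi_k$ linearly to $V$ and write $M\xi_k=\sum_lC_{kl}e_l$, with $M$ as in the proof of Lemma \ref{lem:omega}. Then $C_{kl}=\xi_l(M\xi_k)$ is skew-symmetric, and $\xi_k\mu=\sum_lC_{kl}\nu_{e_l}$. Regard the right-hand side of \eqref{eq:S} as a function of independent variables $z,E_1,\dots,E_n$. Since $\nabla H=-Jf$, its gradient with respect to $E_k$ at the values \eqref{eq:normal} is
\[
-Jh\Big\langle \xi_kT'_{n+1},\ f\Big(z+\sum_j\xi_jE_j\Big)\Big\rangle+\sum_lC_{kl}JE_l
=-J\sum_lC_{kl}E_l+\sum_lC_{kl}JE_l=0 .
\]
So only the direct dependence on $z$ contributes to $\nabla S$, and $J\nabla S=E_{n+1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

\begin{proof}
Since $j\in D_i$ implies $\rho_j\le\rho_i$, a stable sort of the stages by $\rho_i$ preserves the form \eqref{eq:scheme}. We may thus assume $\rho_1\le\dots\le\rho_s$, and we use the notation of Appendix \ref{app:normal}.

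\emph{Step 1: a formula for $P$.} Define the linear map $L:V\to V$ by the first moment, $Lw=\langle\nu_w,a\rangle$. Then $(Lw)(\tau)=w([\tau])$. By (b) and Lemma \ref{lem:key}, we have $LW_i\subset W_{i-1}$ and $g:=L\delta\in W$. For $x,w\in W$, Lemma \ref{lem:omega} gives
\[
\Omega(x,Lw)=\langle\mu,\ell_x\ell_w\rangle,\qquad
\Omega(x,g)=\langle\mu,\ell_x\rangle=\langle\nu_x,1\rangle=x(\bullet).
\]
The first expression is symmetric in $x$ and $w$, so $\Omega(Lx,w)=-\Omega(x,Lw)$. The second yields
\begin{equation}\label{eq:tall}
\delta(t_{k+2})=(L^kg)(\bullet)=\Omega(L^kg,g),\qquad k\ge0 .
\end{equation}
For $k=2l$ this equals $(-1)^l\,\Omega(L^lg,L^lg)=0$. Hence $P$ is odd.

\emph{Step 2: the support of $\mu$.} Let
\[
\Lambda=\sum_{i=0}^s\big(W_i\cap W_i^\perp\big).
\]
For $i\le j$ the space $W_i$ is orthogonal to $W_j^\perp$, so $\Omega$ vanishes on $\Lambda\times\Lambda$. The map $L$ preserves each $W_i$ and, being skew-adjoint, each $W_i^\perp$. So $L\Lambda\subset\Lambda$.

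We claim that $\supp\mu\subset\Lambda$. Let $a\in\supp\mu\subset W$ be nonzero, say $a\in W_i\setminus W_{i-1}$. Choose $x\in W_{i-1}^\perp$ with $\Omega(x,a)\ne0$. For any $w\in W_i$, Lemma \ref{lem:key} gives $\ell_x\ell_w\mu=\ell_x\nu_w=0$. A smooth function that annihilates $\mu$ vanishes on $\supp\mu$, so $\Omega(x,a)\,\Omega(w,a)=0$. Hence $a\in W_i\cap W_i^\perp$, which proves the claim.

\emph{Step 3: one round of differentiation.} For $\rho\ge0$ let
\[
X^\rho=\spn\{\kappa_i:\rho_i\le\rho\},\qquad V^\rho=\R\delta+X^\rho,\qquad W^\rho=W\cap V^\rho,
\]
and let $V^{-1}=W^{-1}=0$. Because the stages are sorted, Lemma \ref{lem:key} gives $W^\rho\subset X^\rho$. We claim that, for $\rho\ge0$,
\begin{equation}\label{eq:round}
w\in X^\rho\cap(W+\R\delta)\quad\Longrightarrow\quad\nu_w\text{ lives on }\Lambda+W^{\rho-1}.
\end{equation}
Write $w$ as a combination of the $\kappa_i$ with $\rho_i\le\rho$, and split $\nu_w=\nu'+\nu''$, where $\nu''$ collects the derivative stages. Then $\nu'$ is a measure. The distribution $\nu''$ lives on $V^{\rho-1}$ by the definition of $\rho_i$; for $\rho=0$ it is zero. Since $w\in W+\R\delta$, the distribution $\nu_w$ is $\mu$ times an affine function. So it lives on $W$, and by Step 2 its support lies in $\Lambda$. Therefore $\nu'=\nu_w-\nu''$ has support in $\Lambda\cup V^{\rho-1}$, and by (c) it lives on $\Lambda+V^{\rho-1}$. The same then holds for $\nu_w$. By (a), $\nu_w$ lives on $W\cap(\Lambda+V^{\rho-1})=\Lambda+W^{\rho-1}$, which proves \eqref{eq:round}.

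\emph{Step 4: conclusion.} We have $\delta\in X^r$. Taking first moments in \eqref{eq:round} gives
\[
g\in\Lambda+W^{r-1},\qquad L(\Lambda+W^\rho)\subset\Lambda+W^{\rho-1}\quad(\rho\ge0).
\]
Hence $L^rg\in\Lambda$. For $k\ge2r$ both $L^{k-r}g$ and $L^rg$ lie in $\Lambda$, and \eqref{eq:tall} becomes
\[
\delta(t_{k+2})=(-1)^r\,\Omega(L^{k-r}g,L^rg)=0 .
\]
Thus $\deg P\le2r+1$. The coefficient of $x^{2r+3}$ in $\tanh(x/2)$ is nonzero, so \eqref{eq:tanh} gives $p\le2r+2$.

If $r=0$, then \eqref{eq:round} with $w=\delta$ shows that $\mu$ lives on $\Lambda$, so $W=\Lambda$. As $\Omega$ is nondegenerate on $W$ and vanishes on $\Lambda$, we get $W=0$. Then $n=0$ in \eqref{eq:normal}, and consistency gives $\Delta=hf(z)$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
The Gauss method with $r+1$ stages has order $2r+2$, and its coefficients satisfy
\[
b_ia_{ij}+b_ja_{ji}=b_ib_j,\qquad a_{i'j'}+a_{ij}=b_j,\qquad b_{i'}=b_i,
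\]
where $i'=r+2-i$; see \cite[Ch.~II.1, V.2 and VI.4]{hlw}. Consequently,
\begin{equation}\label{eq:gauss}
b_i\alpha_{ij}=-b_j\alpha_{ji},\qquad\alpha_{i'j'}=-\alpha_{ij}.
\end{equation}
In midpoint variables the Gauss method reads $K_i^*=hf(z+\sum_j\alpha_{ij}K_j^*)$ and $\Delta=\sum_ib_iK_i^*$. For arbitrary vectors $K=(K_1,\dots,K_{r+1})$ put $Y_i=z+\sum_j\alpha_{ij}K_j$ and
\[
\A(z,K)=h\sum_ib_iH(Y_i)-\frac12\sum_{i,j}b_i\alpha_{ij}K_i^TJK_j .
\]
Using $\nabla H=-Jf$ and \eqref{eq:gauss}, we find
\begin{equation}\label{eq:gradA}
\nabla_z\A=-J\sum_ib_i\,hf(Y_i),\qquad
\nabla_{K_i}\A=b_iJ\sum_j\alpha_{ij}\big(hf(Y_j)-K_j\big).
\end{equation}

\emph{Symplecticity.} Let $S_r(z)=\A(z,K^r(z))$, and define
\[
U_i^k=\sum_j\alpha_{ij}Q_j^k,\qquad\beta_k=\sum_ib_i(JU_i^k)^TdK_i^k .
\]
By \eqref{eq:gradA}, $dS_r=-\sum_ib_i(JK_i^{r+1})^Tdz+\beta_r$. For $1\le k\le r$ we differentiate \eqref{eq:fwd}, and use $f'^{\,T}J=-Jf'$, then \eqref{eq:bwd} and \eqref{eq:gauss}. This gives
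\[
\beta_k=-\sum_ib_i(JQ_i^{k-1})^T\Big(dz+\sum_j\alpha_{ij}\,dK_j^{k-1}\Big)
=-\sum_ib_i(JQ_i^{k-1})^Tdz+\beta_{k-1}.
\]
Since $\beta_0=0$ and $J^2=-I$, the right-hand side $G_r(z)$ of \eqref{eq:opt} equals $J\nabla S_r(z)$. The scheme is symplectic by \eqref{eq:sympl}.

\emph{Symmetry.} By \eqref{eq:gauss} and induction, replacing $h$ by $-h$ turns $Y_i^k$, $K_i^k$ and $Q_i^k$ into $Y_{i'}^k$, $-K_{i'}^k$ and $-Q_{i'}^k$. So $G_r$ is odd in $h$, and the scheme is symmetric. The same substitution shows that $S_r$ is odd in $h$. By local uniqueness $K_i^*$ turns into $-K^*_{i'}$, so $S_*(z)=\A(z,K^*(z))$ is odd in $h$ too.

\emph{Order.} By \eqref{eq:gradA}, $K^*$ is a stationary point of $\A(z,\cdot)$, and $J\nabla S_*=\sum_ib_iK_i^*=:G_*$. Each step of \eqref{eq:fwd} gains one power of $h$, so $K^r-K^*=\Oh(h^{r+1})$. Stationarity gives $S_r-S_*=\Oh(h^{2r+2})$. This difference is smooth in $(z,h)$ and odd in $h$, so it is $h^{2r+3}$ times a smooth function. Hence
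\[
G_r-G_*=\Oh(h^{2r+3}).
\]
The two one-step maps therefore differ by $\Oh(h^{2r+3})$, and the scheme has order $2r+2$ on Hamiltonian systems. A general equation $\dot q=\phi(q)$ is the $q$-part of the system with Hamiltonian $p^T\phi(q)$, and the $q$-part of the scheme is then the scheme applied to $\phi$. So the order holds for all smooth vector fields.

\emph{Cost.} The only derivative stages are those in \eqref{eq:bwd}, which form $r$ rounds. All $Y_i^0$ equal $z$, so \eqref{eq:fwd} needs $1+r(r+1)$ values of $f$. For $r\ge1$, the last round of \eqref{eq:bwd} enters only through $\sum_ib_iQ_i^0$, which is a single product with $f'(z)$. This gives $(r-1)(r+1)+1=r^2$ products.
\end{proof}

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

\begin{proof}[Proof of (i)]
By \eqref{eq:tanh} it suffices to show that $\delta(t_3)=0$. We restrict all coefficient maps to $\T_m$. For the method \eqref{eq:mirk} they satisfy
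\begin{equation}\label{eq:rel}
a_i=v_i\delta+\sum_{j<i}d_{ij}\kappa_j,\qquad
\kappa_i([\tau_1,\dots,\tau_k])=a_i(\tau_1)\cdots a_i(\tau_k),\qquad
\delta=\sum_ib_i\kappa_i .
\end{equation}
If $a_i=a_j$ with $j<i$, then $\kappa_i=\kappa_j$. We may then replace $\kappa_i$ by $\kappa_j$ and delete stage $i$, which preserves $\delta$ and the form of \eqref{eq:rel}. So we assume that $a_1,\dots,a_s$ are distinct, with $s\le m$. Note that $\delta(t_3)=\sum_ib_ia_i(t_2)$.

\emph{Case 1: the points $a_i$ do not lie on a line.} Put $d_{ij}=0$ for $j\ge i$, and let
\[
N_{ij}=b_ib_j(v_i+v_j)+b_id_{ij}+b_jd_{ji}.
\]
If $u,u'\in\T_m$ have roots with at most $m-2$ children, Lemma \ref{lem:tree} gives
\[
0=\delta(u\circ u')+\delta(u'\circ u)=\sum_{i,j}N_{ij}\kappa_i(u)\kappa_j(u').
\]
Hence $\sum_{i,j}N_{ij}\phi(a_i)\psi(a_j)=0$ for all polynomials $\phi,\psi$ of degree at most $m-2$ on the span of the $a_i$.

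For each $i$ there are $j,k$ such that $a_i,a_j,a_k$ are not collinear. So one affine function vanishes at $a_j$ and $a_k$ but not at $a_i$. Multiplying by one affine function for each of the other $s-3$ points gives a polynomial of degree $s-2\le m-2$ that vanishes at all the points except $a_i$. It follows that $N=0$.

We finish as in \cite{nec}. The equations $N_{ii}=0$ give $b_iv_i=0$, and then $N_{ij}=0$ gives $b_id_{ij}=0$ for $j<i$. So $b_ia_i=0$ for all $i$, and $\delta(t_3)=0$.

\emph{Case 2: the points $a_i$ lie on a line.} Put $c_i=a_i(\bullet)$ and $\gamma_i=a_i(t_2)$. The points $(c_i,\gamma_i)$ lie on a line in the plane. Since $m\ge3$, Lemma \ref{lem:tree} applies to the pairs $(\bullet,\bullet)$, $(\bullet,t_2)$ and $(t_2,t_2)$, and gives
\[
\delta(t_2)=\sum_ib_ic_i=0,\qquad
\delta(t_3)=\sum_ib_i\gamma_i=-\sum_ib_ic_i^2,\qquad
\sum_ib_ic_i\gamma_i=0 .
\]
Suppose that $\delta(t_3)\ne0$. By the first two relations the $c_i$ are not all equal, so $\gamma_i=\eta_0+\eta_1c_i$ for some constants $\eta_0,\eta_1$. The third relation gives $\eta_1=0$. Since $a_1=v_1\delta$, we get $\eta_0=\gamma_1=v_1\delta(t_2)=0$. So all $\gamma_i$ vanish and $\delta(t_3)=0$, a contradiction.
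\end{proof}

\begin{proof}[Proof of (ii)]
Take the $m-1$ distinct nodes
\[
\theta_l=l\quad(1\le l\le m-2),\qquad\theta_{m-1}=-\Big(\sum_{l=1}^{m-2}\frac1l\Big)^{-1}.
\]
Their reciprocals sum to zero, so $\chi(t)=\prod_l(t-\theta_l)$ satisfies $\chi'(0)=0$. Let $\omega_l$ be the derivative at $0$ of the $l$th Lagrange basis polynomial. A polynomial $\phi$ of degree at most $m-1$ differs from its interpolant by a multiple of $\chi$, so $\phi'(0)=\sum_l\omega_l\phi(\theta_l)$. The replacement
\begin{equation}\label{eq:fd}
hf'(Y)u\quad\longrightarrow\quad h\sum_{l=1}^{m-1}\omega_lf(Y+\theta_lu)
\end{equation}
turns a Jacobian--vector product into $m-1$ MIRK stages. It is exact when $H$ has degree at most $m$. For any smooth $f$ its error is $\Oh(h\|u\|^3)$ as $u\to0$, since $m\ge3$.

Apply \eqref{eq:fd} to the $r^2$ products in Theorem \ref{thm:sharp}. The result is an $m$-symplectic MIRK method with $r^2+r+1+r^2(m-1)=mr^2+r+1$ stages. All the directions $u$ are $\Oh(h^{r+1})$, so for smooth $f$ the increment changes by $\Oh(h^{3r+4})$. The order $2r+2$ is therefore kept.

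For order three, let $c=1/\sqrt{12}$ and consider
\[
\Delta=\big(I-c\,hf'(z)\big)\,hf\big(z+c\,hf(z)\big).
\]
For $f=J\nabla H$ we have $Jf'^{\,T}=-f'J$, so the right-hand side is $J\nabla S$ with $S(z)=hH(z+c\,hf(z))$. This scheme is thus symplectic. For any smooth $f$ its increment has the expansion
\[
hf+c^2h^3\big(\tfrac12f''(f,f)-f'f'f\big)+\Oh(h^4),
\]
and so does that of the fourth-order scheme \eqref{eq:four}. Hence it has order three. It uses two values of $f$ and one Jacobian--vector product, with direction $u=\Oh(h)$. The replacement \eqref{eq:fd} changes the increment by $\Oh(h^4)$ and gives an $m$-symplectic MIRK method of order three with $m+1$ stages.
\end{proof}

\end{document}
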